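\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath, amssymb, amsthm, booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\II}{\mathbb{I}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\rlo}{\underline{\rho}}
\newcommand{\rhi}{\overline{\rho}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Exponential Identification Times and Safe Update Periods
for Adaptive Multi-Parameter ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zaupa and Johansson showed that ADMM with one adaptive penalty per constraint
converges superlinearly after it identifies the active set. We study how long
identification can take under their clipped rule, in exact arithmetic. For
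their default parameters we construct one input-constrained MPC plant whose
condition number is bounded independently of the horizon $N$. With references
of large magnitude, a warm start that misclassifies a single constraint can
lead to $2^{N-2}$ or more iterations, and deciding whether the solver ever
stops is PSPACE-hard. A suitable fixed penalty identifies the active set of the
same problems in one iteration. We then ask how rarely the penalties must be
updated to guarantee convergence. Let $\Gamma$ be the ratio of the clipping
bounds, and consider box-constrained problems whose Hessian spectrum lies
within a factor $1700$ of the geometric mean of these bounds. An update period
of order $\sqrt{\Gamma}$ is sufficient for every clipped rule, and necessary
for the rule of Zaupa and Johansson without under-relaxation.
\end{abstract}

\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM)~\cite{boyd} is widely
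used for the quadratic programs (QPs) of Model Predictive Control (MPC), since
its iterations are cheap and can be restarted from the previous solution. Its
speed depends on its penalty parameters. Recent solvers therefore keep one
penalty per constraint, raising it when the constraint looks active and
lowering it otherwise~\cite{superadmm,zj1,zj2}. For box constraints and
unclipped penalties, Zaupa and Johansson~\cite{zj1} prove that the error decays
like $e^{-\Theta(k^2)}$ from the iteration $\bar K$ at which the active set is
identified. On each of their benchmarks, more than half of the iterations come
before $\bar K$. A controller with a deadline thus needs a bound on $\bar K$,
and~\cite{zj1} names finite identification and a linear convergence phase as
the next goals.

In this paper, we show that the implemented rule, with clipping and default
parameters, has neither property in general. On warm-started MPC problems for a
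fixed plant, it can simulate any linear bounded automaton, and it identifies
the active set exactly when the automaton halts (Theorem~\ref{thm:lower}).
Hence $\bar K$ can be exponential in the horizon, and termination is
PSPACE-hard to decide. The condition number and the strict complementarity
margins do not depend on the horizon, and the warm start is wrong about one
constraint only. The examples assume exact arithmetic and use large references.

The closest earlier result is the follow-up work~\cite{zj2}. It proves global
convergence when the number $K$ of iterations between penalty updates is large
enough, and describes its condition as often conservative. For well-conditioned
problems with a centered clipping interval of ratio $\Gamma$, that condition
asks for $K$ of order $\sqrt\Gamma\log\Gamma$ if penalties may cross the whole
interval in one update. We remove the logarithm (Theorem~\ref{thm:upper}) and
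show that the order $\sqrt\Gamma$ cannot be lowered, even for the rule
of~\cite{zj1} without under-relaxation (Corollary~\ref{cor:sharp}).

With extreme penalties, ADMM resembles the primal-dual active set
method~\cite{hik}. That method can cycle~\cite{bgg,chr}, and its iteration
count can grow with the problem size~\cite{ph}. These examples do not settle
our question, because ADMM has finite penalties that lag behind the active set.
The idea of making an optimization algorithm evaluate circuits comes from work
on the simplex method~\cite{apr,fs}. Known hardness results for MPC concern the
worst case over a set of parameters~\cite{rs} or the closed
loop~\cite{lofberg}, whereas ours concerns a single solve.

Section~\ref{sec:bg} recalls the problem and the algorithm.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper}
treats the update period. Section~\ref{sec:concl} lists what remains open.

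\section{Background}\label{sec:bg}

\subsection{Model Predictive Control}
We consider the input-constrained problem
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min\ &\sum_{t=0}^{N-1}\big(\tfrac12x_t^\top Qx_t+q_t^\top x_t
        +\tfrac12u_t^\top Ru_t\big)\\
      &\quad+\tfrac12x_N^\top Q_fx_N+q_N^\top x_N\\
\text{s.t. }&x_{t+1}=Ax_t+Bu_t,\quad 0\le u_t\le\bar u,
\end{aligned}
\end{equation}
with $x_0$ given and $Q,R,Q_f\succ0$. The linear terms $q_t$ encode a
reference. Eliminating the states and stacking the inputs in $w$ gives
\begin{equation}\label{eq:qp}
\min\ f(w)=\tfrac12w^\top Hw+g^\top w\quad\text{s.t. } a\le w\le b ,
\end{equation}
where $H\succ0$.

\subsection{ADMM}
With a positive diagonal penalty $\rho$, ADMM for~\eqref{eq:qp} reads
\begin{equation}\label{eq:admm}
\begin{aligned}
w^{(k)}&=(H+\rho)^{-1}\big(\rho z^{(k-1)}-y^{(k-1)}-g\big),\\
z^{(k)}&=\Pi_{[a,b]}\big(w^{(k)}+\rho^{-1}y^{(k-1)}\big),\\
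y^{(k)}&=y^{(k-1)}+\rho\,(w^{(k)}-z^{(k)}).
\end{aligned}
\end{equation}
We write $\delta z^{(k)}=z^{(k)}-z^{(k-1)}$, and likewise for other sequences.
The residuals are $r_p=\rho^{-1}\delta y^{(k)}$ and $r_d=\rho\,\delta z^{(k)}$.
The solver stops when both have $\infty$-norm below $\varepsilon$. As
in~\cite{zj1}, the \emph{identification time} $\bar K$ is the first index from
which $\operatorname{sign}y^{(k)}=\operatorname{sign}y^\star$ holds forever,
when the stopping test is ignored. If there is no such index, $\bar K=\infty$.

\subsection{Adaptive ADMM}
The penalty is constant on \emph{blocks} of $K$ iterations. Using the last
iterate of each block, the rule of~\cite{zj1} sets
\begin{equation}\label{eq:rule}
\begin{aligned}
\hat\rho_j&=\rho_j\sqrt{\max\{\eta,|r_p|_j\}/\max\{\eta,|r_d|_j\}},\\
\tilde\rho_j&=\begin{cases}\min\{\hat\rho_j,\mu_1\rho_j\}&\text{if }|y_j|\le\epsilon,\\
\max\{\hat\rho_j,\mu_2\rho_j\}&\text{otherwise,}\end{cases}\\
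\rho_j^+&=\rho_j^{1-\alpha}\,\Pi_{[\rlo,\rhi]}(\tilde\rho_j)^\alpha .
\end{aligned}
\end{equation}
Here $0<\alpha\le1$, $0<\mu_1<1<\mu_2$, $\eta>0$, $\epsilon\ge0$ and
$0<\rlo<\rhi<\infty$. The defaults are $K=5$, $\alpha=\frac12$,
$\rlo=10^{-6}$, $\rhi=10^6$, $\mu_1=0.99$, $\mu_2=1.01$ and
$\eta=\epsilon=10^{-15}$. We put $\Gamma=\rhi/\rlo$.

The \emph{stationary state} of a problem is its solution $(z^\star,y^\star)$
together with the penalty $\rhi$ on active constraints and $\rlo$ on the
others. It is a fixed point of \eqref{eq:admm}--\eqref{eq:rule} when all
nonzero multipliers exceed $\epsilon$ in magnitude. Our warm starts are
stationary states of a previous problem.

Suppose that $mI\preceq H\preceq MI$, and let
\begin{equation}\label{eq:chi}
\kappa=M/m,\qquad\chi=\max\{\rhi/m,\ M/\rlo\}\ge\sqrt\Gamma .
\end{equation}
Let $\beta$ bound the change of each $\log\rho_j$ in one update. Theorem~4.4
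of~\cite{zj2} gives convergence if $K>-\beta/(2\log q^\star)$, where
$q^\star=\sqrt{1+\chi^2}/(1+\chi)$. For large $\chi$ this threshold is about
$\beta\chi/2$. With the default clipping bounds it is in the millions.

\section{A lower bound on the identification time}\label{sec:lower}

The construction uses the following effect. A constraint that is misclassified
at the end of a block has its penalty moved the wrong way. It then stays far
from its optimal value for one more block. This can cause neighboring
constraints to be misclassified in turn, so the error travels as a pulse.

\begin{assumption}\label{ass}
The update period satisfies
\[
2\le K\le K_0:=\tfrac1{200}\min\{\Gamma^{\alpha^2},\Gamma^{\alpha/2}\}.
\]
\end{assumption}
The default parameters satisfy this with $K=K_0=5$.

\subsection{Pulse networks}

\begin{definition}
A \emph{pulse network} is a finite directed graph whose nodes are divided into
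layers indexed modulo an even number $L\ge6$. Every edge $i\to j$ leads from a
layer to the next one and has a weight $\omega_{ij}\in\{0.8,1.6\}$. Every node
has a threshold $\theta_j\in\{1,4\}$, at most two parents, at most two children
and at most three neighbors. A node with two parents or two children is a
\emph{branch}, and no two branches are adjacent. The successor of a subset $F$
of one layer is
\[
F^+=\Big\{j:\ \theta_j=1,\ \textstyle\sum_{i\in F}\omega_{ij}\ge1.6\Big\}.
\]
\end{definition}

Two incoming weights $0.8$ form an AND gate, and two weights $1.6$ form an OR
gate. The threshold $4$ switches a node off.

Let $\II$ and $\bA$ be the nodes in even and odd layers. Define a
skew-symmetric matrix $W$ by $W_{ji}=-W_{ij}=\omega_{ij}$ for each edge
$i\to j$, with zeros elsewhere. Its absolute row sums are at most $4.8$, so
$\|W\|\le4.8$. Some parentless nodes of $\II$ are designated as \emph{seeds}.
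Put $\sigma_0=4K_0\Gamma^{-\alpha}$, so that $\sigma_0\le10^{-4}/K_0$, and let
\[
h_j=\begin{cases}\rhi/(4K_0)&\text{for seeds},\\
\rlo/\sigma_0&\text{for the other }j\in\II,\\
\sigma_0\rhi&\text{for }j\in\bA.\end{cases}
\]
Fix a scale $S$ such that, for all $j$,
\begin{equation}\label{eq:S}
\begin{aligned}
0.03\,S\min\{h_j^{1/2},h_j^{-1/2}\}&\ge\max\{1,\eta\Gamma^2\},\\
0.03\,\sigma_0Sh_j^{1/2}&>\epsilon .
\end{aligned}
\end{equation}
For the defaults, $h_j\in\{5\cdot10^4,\frac1{20},20\}$ and $S=10^{13}$ will do.
Write $\Lambda=\operatorname{diag}(h_j^{1/2})$ and $\xi=\Lambda w/S$. The QP of
the network has the constraints $0\le\xi\le10$ and, up to a constant, the cost
\begin{equation}\label{eq:cost}
f=\tfrac{S^2}2\big(\|\xi_\II-W_{\II\bA}\xi_\bA-\theta_\II\|^2
+\|\xi_\bA+\theta_\bA\|^2\big).
\end{equation}

Let $\lambda=\Lambda^{-1}\nabla f(w)/S$, $\tilde z=\Lambda z/S$ and
$\tilde y=-\Lambda^{-1}y/S$. We exchange primal and dual roles on $\bA$ by
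setting
\[
(s,v,p,d,\sigma)_j=\begin{cases}
(\xi,\lambda,\tilde z,\tilde y,\rho/h)_j&j\in\II,\\
(\lambda,\xi,\tilde y,\tilde z,h/\rho)_j&j\in\bA.\end{cases}
\]
Differentiating~\eqref{eq:cost} gives
\begin{equation}\label{eq:lcp}
s=\theta+v+Wv .
\end{equation}
The solution of the QP is $s=\theta$, $v=0$. It is strictly complementary, with
active set $\bA$. Substitution in~\eqref{eq:admm} shows that, on both $\II$ and
$\bA$,
\begin{equation}\label{eq:norm}
\begin{aligned}
v^{(k)}&=d^{(k-1)}+\sigma(p^{(k-1)}-s^{(k)}),\\
p^{(k)}&=(s^{(k)}-d^{(k-1)}/\sigma)_+=(p^{(k-1)}-v^{(k)}/\sigma)_+,\\
d^{(k)}&=(d^{(k-1)}-\sigma s^{(k)})_+=(v^{(k)}-\sigma p^{(k-1)})_+ .
\end{aligned}
\end{equation}
We have ignored the upper bound, since $p$ and $d$ will stay below $10$. The
pair $(h_j^{1/2}|r_p|_j,\ h_j^{-1/2}|r_d|_j)/S$ equals
\begin{equation}\label{eq:res}
(|\delta d_j|/\sigma_j,\ \sigma_j|\delta p_j|)
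\end{equation}
on $\II$, and the same pair in reverse order on $\bA$.

\subsection{Propagation of pulses}

Given a subset $F$ of one layer, number the layers relative to $F$, so that $F$
lies in layer $0$. We call the nodes of $F$ \emph{pulses}, the other nodes of
layers $0,1,2$ \emph{front} nodes, and all remaining nodes \emph{rear} nodes.

\begin{definition}\label{def:carry}
A state $(p,d,\sigma)$ \emph{carries} $F$ if
\begin{itemize}
\item pulses have $\theta_j=1$, $p_j=0$, $0\le d_j\le10^{-3}$ and
$4K_0\le\sigma_j\le4.2K_0$;
\item front nodes have $d_j=0$, $|p_j-\theta_j|\le4$ and
$\sigma_j\le1.05\sigma_0$;
\item rear nodes have $d_j=0$, $-1\le p_j-\theta_j\le U_j$ and
$\sigma_j\le0.021$.
\end{itemize}
Here $U_j=0.6$ outside layer $-2$. In layer $-2$, $U_j=3.75$ for branches and
$U_j=2$ for other nodes.
\end{definition}

We first follow one block, during which $\sigma$ is fixed.

\begin{proposition}\label{prop:block}
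Let Assumption~\ref{ass} hold, and let a block start from a state that carries
$F$. Then, for $k=1,\dots,K$:
\begin{enumerate}
\item if $j\in F$, then $d_j^{(k)}=0$ and
$\sigma_j\delta p_j^{(k)}\in[0.65,1.08]$;
\item if $j\in F^+$, then $p_j^{(k)}=0$ and
$\delta d_j^{(k)}/\sigma_j\in[0.03,2.5]$;
\item otherwise $d_j^{(k)}=0$ and $p_j^{(k)}=s_j^{(k)}\ge0.1$.
\end{enumerate}
The final $(p,d)$ satisfies the conditions of Definition~\ref{def:carry} for
$F^+$.
\end{proposition}

\begin{proof}
We use induction on $k$. Put $c=\theta+Wv$, so that $s=c+v$. By
\eqref{eq:lcp} and~\eqref{eq:norm}, $v^{(k)}$ is the unique fixed point of
\[
\Phi_j(v)=\frac{d_j^{(k-1)}+\sigma_j(p_j^{(k-1)}-c_j)}{1+\sigma_j}.
\]
We show that $\Phi$ maps the following box into itself, so that $v^{(k)}$ lies
in it by Brouwer's theorem.
\begin{center}
\begin{tabular}{lcc}
\toprule
node & $k=1$ & $k\ge2$\\
\midrule
pulse & \multicolumn{2}{c}{$-1.08\le v_j\le-0.65$}\\
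front & \multicolumn{2}{c}{$|v_j|\le0.001$}\\
rear branch & $|v_j|\le0.1$ & $|v_j|\le0.04$\\
other rear & $|v_j|\le0.063$ & $|v_j|\le0.023$\\
\bottomrule
\end{tabular}
\end{center}
For $k=1$ the box also requires $v_j\le0.023$ in layer $-1$. Let $v$ be in the
box. A pulse contributes at most $1.728$ in magnitude to the value $c_j$ of a
neighbor, positively for its parents and negatively for its children. Any other
node contributes at most $0.16$ in magnitude.

\emph{Pulses.} The children of a pulse are front nodes and contribute at most
$0.0032$ in total. If it has two parents, neither is a branch. Hence
$c_j\in[0.795,1.077]$ for $k=1$, and $c_j\in[0.923,1.077]$ for $k\ge2$. By
induction, $0\le p_j^{(k-1)}\le1.08(k-1)/\sigma_j$. Therefore
\[
1.08\ge-\Phi_j\ge c_j-1.08k/\sigma_j\ge c_j-0.27k/K_0\ge0.65 ,
\]
where we used $K_0\ge2$ for $k=1$ and $k\le K_0$ for $k\ge2$.

\emph{Front nodes.} Here $|c_j-\theta_j|\le3.5$. By induction,
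$|p_j^{(k-1)}-\theta_j|\le4$ and $d_j^{(k-1)}\le2.5(k-1)\sigma_j$. Thus
$|\Phi_j|\le(2.5K_0+5)\sigma_j\le5K_0\sigma_j<0.001$.

\emph{Rear nodes.} These have $d_j^{(k-1)}=0$ and no pulse as a parent. So
$c_j-\theta_j$ lies in $[-0.48,3.616]$ for a branch, and in $[-0.48,1.888]$
otherwise. For $k=1$ this bounds $|p_j^{(0)}-c_j|$ by $4.616$ and $2.888$,
respectively, and gives $p_j^{(0)}-c_j\le1.08$ in layer $-1$. For $k\ge2$,
\[
p_j^{(k-1)}-c_j=v_j^{(k-1)}+\big(W(v^{(k-1)}-v)\big)_j .
\]
The entries of $v^{(k-1)}-v$ are at most $0.43$ in magnitude on pulses and
$0.14$ elsewhere. The right-hand side is thus at most
$0.1+1.6(0.86+0.14)=1.7$ in magnitude for a branch, and
$0.1+1.6(0.43+0.14)=1.012$ otherwise. Multiplying these five bounds by $0.021$
gives the required ones.

We now read off the new state. Item 1 follows from~\eqref{eq:norm}, since
$v_j^{(k)}<0$. For $j$ in layer $1$,
\[
\Big|s_j^{(k)}-\theta_j-\textstyle\sum_{i\in F}\omega_{ij}v_i^{(k)}\Big|\le0.006 .
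\]
If $j\in F^+$, the incoming weight from $F$ lies in $[1.6,3.2]$, so
$s_j^{(k)}\in[-2.5,-0.03]$, which gives item 2. If $j\notin F^+$, then either
this weight is at most $0.8$ or $\theta_j=4$. In both cases
$s_j^{(k)}\ge0.1$ and $|s_j^{(k)}-\theta_j|\le4$.

Every other non-pulse node has $s_j^{(k)}-\theta_j\ge-0.58$. It also has
$s_j^{(k)}-\theta_j\le0.58$, except in layer $-1$, where the bound is $3.75$
for branches and $2$ otherwise. This proves item 3 and closes the induction.

Finally, $p_j^{(K)}\in(0,0.27]$ on $F$, and
$d_j^{(K)}\le2.5K_0\sigma_j<10^{-3}$ on $F^+$. Shifting the layer numbers by
one gives the last claim.
\end{proof}

Next we check that the update~\eqref{eq:rule} restores the conditions on
$\sigma$. Clipping confines $\sigma_j$ to an interval
$[\underline\sigma_j,\Gamma\underline\sigma_j]$. Here
$\underline\sigma_j=4K_0/\Gamma\le\sigma_0$ for seeds, and
$\underline\sigma_j=\sigma_0$ for all other nodes. Let
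$\nu=\min\{-\log\mu_1,\log\mu_2,\log1.05\}$.

\begin{proposition}\label{prop:rho}
Let Assumption~\ref{ass} and~\eqref{eq:S} hold, and let
$L\ge6+\log\Gamma/(\alpha\nu)$. Suppose that the initial state carries $F_0$
and has $\sigma_j=\underline\sigma_j$ outside $F_0$. Define $F_{n+1}=F_n^+$.
Then, for every $n\ge0$, block $n$ starts from a state that carries $F_n$.
\end{proposition}

\begin{proof}
We use induction on $n$. The update has the form
$\sigma_j^+=\sigma_j^{1-\alpha}\tilde\sigma_j^\alpha$, where $\tilde\sigma_j$
corresponds to the clipped value of $\tilde\rho_j$. At the end of the block,
every nonzero $\tilde y_j$ is at least $0.03\sigma_0$ by
Proposition~\ref{prop:block}. Hence $|y_j|>\epsilon$ exactly when $y_j\ne0$.

Let $j\in F_n^+$, which is not a seed. As $K\ge2$, the last iteration has
$\delta p_j=0$ and $\delta d_j/\sigma_j\ge0.03$. If $j\in\II$, then
\eqref{eq:S} and~\eqref{eq:res} give $|r_d|_j=0$ and $|r_p|_j\ge\eta\Gamma^2$.
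Since $y_j\ne0$, we get $\tilde\rho_j\ge\hat\rho_j\ge\rhi$. If $j\in\bA$, the
residuals are exchanged and $y_j=0$, so $\tilde\rho_j\le\hat\rho_j\le\rlo$. In
both cases $\tilde\sigma_j=\Gamma\sigma_0$. Since
$\sigma_j\in[\sigma_0,1.05\sigma_0]$, this gives
$\sigma_j^+\in[4K_0,4.2K_0]$.

Let $j\in F_n$. Now $\delta d_j=0$ and $\sigma_j\delta p_j\ge0.65$. The same
argument with the roles reversed gives $\tilde\sigma_j=\underline\sigma_j$, so
$\sigma_j^+\le4.2K_0\Gamma^{-\alpha^2}\le0.021$.

Any other node has $y_j=0$ if $j\in\II$, and $y_j\ne0$ if $j\in\bA$. The
factors $\mu_1,\mu_2$ then force
$\tilde\sigma_j\le\max\{\underline\sigma_j,e^{-\nu}\sigma_j\}$, whatever the
residuals are. So $\sigma_j$ does not increase, and $\log\sigma_j$ falls by at
least $\alpha\nu$ as long as $\sigma_j>1.05\sigma_0$. A former pulse undergoes
$L-3$ such updates before it becomes a front node. By the choice of $L$, it
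then has $\sigma_j\le1.05\sigma_0$.
\end{proof}

\subsection{From automata to MPC problems}

By a \emph{linear bounded automaton} we mean a deterministic Turing machine
that stays on a tape of $N\ge3$ cells whose two ends are marked. We record the
head and its state in the symbol of the scanned cell, and call the resulting
alphabet $\Sigma$. The next symbol of a cell depends only on that cell and its
neighbors. In a start configuration $C\in\Sigma^N$ the head is on the last
cell. We write $T\le\infty$ for the halting time.

\begin{proposition}\label{prop:machine}
For every linear bounded automaton and every sufficiently large even $L$, there
is a fixed graph, called a \emph{stage}, with the following property. For every
$N$ and $C$, a chain of $N$ stages, with thresholds read off from $C$, is a
pulse network such that:
\begin{enumerate}
\item every edge between stages joins a node of $\bA$ in stage $t-1$ to a node
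of $\II$ in stage $t$, in one direction or the other;
\item every stage has one seed, with one child and threshold $1$;
\item if $F_0$ consists of the seed of stage $0$, the first index $n^\star$
with $F_{n^\star}=\emptyset$ is infinite if $T=\infty$, and otherwise satisfies
$L(N+T)<n^\star\le L(2N+T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use \emph{signals} $(t,\gamma)$, with $0\le t<N$ and
$\gamma\in\Sigma\cup\{*\}$, which evolve in rounds. A signal is present in the
next round exactly when an enabled clause produces it. The clauses of stage $t$
are the following.
\begin{itemize}
\item[(a)] $(t-1,*)$ produces $(t,*)$.
\item[(b)] $(t,*)$ produces $(t,\gamma)$. This clause is enabled only for
$\gamma=C_t$.
\item[(c)] $(t-1,\gamma_-)$, $(t,\gamma_0)$ and $(t+1,\gamma_+)$ together
produce the next symbol of cell $t$. There is one clause for each triple with
at most one head and no halted head. Only $\gamma_+$ may be $*$, which counts
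as a cell without the head.
\item[(d)] The versions of (c) without a left or without a right neighbor.
These are enabled only for $t=0$ and $t=N-1$, respectively.
\end{itemize}
Start from the single signal $(0,*)$. In round $r<N$ the signals are $(r,*)$
and $(t,C_t)$ for $t<r$. In round $N+r$, for $r\le T$, they spell out the
configuration after $r$ steps. A halted head leaves its cell and the
neighboring cells without signals. From then on, an empty cell stays empty and
empties its neighbors. So no signal is left in round $2N+T-1$.

One round is a monotone circuit that is the same in every stage. Give each
signal a node in layer $0$. Copy it with nodes that have two children, form the
clauses with AND gates, and merge clauses with equal conclusions by OR gates
that lead back to layer $0$. All edges have weight $1.6$, except the inputs of
AND gates. Pass each clause through a node of threshold $1$ if it is enabled
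and $4$ if not. All other thresholds are $1$. Place the seed in layer $-2$, and
let it enter the signal $(t,*)$ through an OR gate in layer $-1$.

For large $L$, we can subdivide edges so that every edge advances one layer and
no two branches are adjacent. Let wires cross to the next stage on an edge from
an odd to an even layer, and to the previous stage on an edge from an even to
an odd layer. Delete the edges that leave the chain. This gives items 1 and 2.
The set $F_{2+rL}$ consists of the signals of round $r$, which gives item 3.
\end{proof}

\begin{proposition}\label{prop:mpc}
The QP of such a chain is the condensed form of a problem~\eqref{eq:mpc} in
which $A,B,Q,R,Q_f,\bar u$ depend neither on $N$ nor on the thresholds. Its
Hessian has spectrum in $[\min_jh_j/34,\ 34\max_jh_j]$.
\end{proposition}

\begin{proof}
Let $u_t$ collect the variables of stage $t$. Take the plant
$x_{t+1}=(u_t,u_{t-1})$ with $x_0=0$, and write $x=(x',x'')$. By item 1 of
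Proposition~\ref{prop:machine}, the cost~\eqref{eq:cost} equals
$\frac12\sum_{t=1}^N\|Ex_t-o_t\|^2$ for a fixed matrix $E$. The vector $o_t$
contains the signed thresholds of stage $t-1$, multiplied by $S$. Put
$q_t=-E^\top o_t$ for $t\ge1$, and $q_0=0$.

It remains to obtain positive definite weights. Let $Z_0$ be diagonal, with
entries $h_j/2$ on $\bA$ and $0$ on $\II$. By~\eqref{eq:cost}, the form
$\|Ex\|^2-x'^\top Z_0x'+x''^\top Z_0x''$ is positive definite in
$(x',x''_\bA)$ and does not involve $x''_\II$. It is therefore at least
$3\vartheta\|x'\|^2$ for some $\vartheta>0$. Set $R=\vartheta I$, $Z=Z_0+R$ and
\begin{align*}
x^\top Qx&=\|Ex\|^2-x'^\top(Z+R)x'+x''^\top Zx'',\\
x^\top Q_fx&=x^\top Qx+x'^\top Zx'.
\end{align*}
Then $Q_f\succeq Q\succeq\vartheta I$. In~\eqref{eq:mpc} the terms in $R$
cancel and those in $Z$ telescope, which leaves the cost above up to a
constant.

Finally, $H=\Lambda X^\top X\Lambda$ with
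$X=\left[\begin{smallmatrix}I&-W_{\II\bA}\\0&I\end{smallmatrix}\right]$. Both
$X$ and $X^{-1}$ have norm at most $5.8$, and $5.8^2<34$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold and let $0<\varepsilon\le1$. For every linear
bounded automaton there are fixed data $A,B,Q,R,Q_f,\bar u$ and an integer $L$
with the following property. For every $N\ge3$ and start configuration $C$ with
halting time $T$, there are two references whose solutions are strictly
complementary and have active sets that differ in one constraint. Run
\eqref{eq:admm}--\eqref{eq:rule} in exact arithmetic on the second problem,
starting from the stationary state of the first. Then:
\begin{enumerate}
\item If $T<\infty$, then $KL(N+T)\le\bar K\le KL(2N+T)$. The solver stops, but
not within $KL(N+T)$ iterations.
\item If $T=\infty$, then $\bar K=\infty$ and the solver never stops.
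\item The condition number of $H$ is bounded in terms of the parameters
of~\eqref{eq:rule} alone. From the same $(z^{(0)},y^{(0)})$, ADMM with the
fixed penalty $\rho=\Lambda^2$ has $\bar K=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $L$ large enough for Propositions~\ref{prop:rho} and~\ref{prop:machine}.
The second problem is that of Proposition~\ref{prop:mpc}. For the first,
replace the threshold of the seed $j_0$ of stage $0$ by $-10^{-3}$.
By~\eqref{eq:lcp}, its solution has $v_{j_0}=10^{-3}$, $s_{j_0}=0$ and $v_j=0$
elsewhere. It has $s_j=\theta_j$ elsewhere, except for an increase of $0.0016$
at the child of $j_0$. Its active set is $\bA\cup\{j_0\}$. Its stationary state
has $(p,d)=(s,v)$, $\sigma_{j_0}=4K_0$ and $\sigma_j=\underline\sigma_j$
elsewhere. For the second problem this state carries $F_0=\{j_0\}$, so
Propositions~\ref{prop:block} and~\ref{prop:rho} apply.

While $F_n\neq\emptyset$, a pulse has a residual of at least $1$ in every
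iteration of block $n$, by~\eqref{eq:S} and~\eqref{eq:res}. So the solver does
not stop in the first $Kn^\star$ iterations. Throughout block $n$, the sign of
$y$ is wrong exactly on $F_{n+1}$. Hence $\bar K=K(n^\star-1)+1$, and
Proposition~\ref{prop:machine} gives the bounds in item 1, as well as item 2.

From block $n^\star$ on, $d=0$ and $\sigma_j\le0.021$ for all $j$. By
\eqref{eq:lcp} and~\eqref{eq:norm}, the error $e=p-\theta$ then satisfies
$e^{(k)}=-(I+W)\sigma\,\delta e^{(k)}$. As
$\|(I+W)\sigma\|_\infty<\frac18$, we get
$\|e^{(k)}\|_\infty\le\frac17\|e^{(k-1)}\|_\infty$, so the solver stops.

The bound on the condition number follows from Proposition~\ref{prop:mpc}. For
the fixed penalty we have $\sigma=1$. Put $\zeta=p-d$, so that $|\zeta|=p+d$.
Equations \eqref{eq:lcp} and~\eqref{eq:norm} give
\[
\zeta^+-\theta=\tfrac12(\zeta-\theta)+\tfrac12W(2I+W)^{-1}(|\zeta|-\theta).
\]
Since $W$ is skew-symmetric, $\|W(2I+W)^{-1}\|\le4.8/5.2$. So
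$\|\zeta-\theta\|$ contracts by the factor $25/26$. It starts below $1.002$ and
is therefore below $1$ for $k\ge1$. Then $\zeta>0$, and all signs are correct.
\end{proof}

\begin{corollary}\label{cor:hard}
Under Assumption~\ref{ass}, and in particular for the default parameters, there
is a single choice of $A,B,Q,R,Q_f,\bar u$ for which the warm starts of
Theorem~\ref{thm:lower} behave as follows. For every $N\ge3$, one reference
gives $2^{N-2}\le\bar K<\infty$ and another gives $\bar K=\infty$. Deciding
from the reference whether the solver stops is PSPACE-hard.
\end{corollary}

\begin{proof}
Use one automaton whose initial state selects among three programs. The first
counts in binary on the $N-2$ inner cells and then halts. The second loops. The
third evaluates a quantified Boolean formula in linear space, and halts exactly
when the formula is true. This last problem is PSPACE-complete~\cite{sm}. Each
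$q_t$ comes from a fixed finite set and is determined by $C$, so the reduction
takes polynomial time.
\end{proof}

We add two remarks. First, Theorem~\ref{thm:lower} is consistent with the
superlinear rate of~\cite{zj1}, which assumes identification and omits
clipping. It shows that, for the implemented rule, good conditioning, strict
complementarity and a warm start with one wrong constraint do not imply that
assumption.

Second, the construction is a worst case and says little about typical
behavior. For the default parameters $L$ is in the thousands, so the plant is
large. The large scale $S$ makes the relevant residuals dominate the safeguards
$\eta$ and $\epsilon$. We have not proved the result for cold starts, for data
of unit size or in floating-point arithmetic.

\section{The critical update period}\label{sec:upper}

Theorem~\ref{thm:lower} holds for all periods from $2$ up to $K_0$, so it
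limits what can be gained by updating less often. We now prove a converse. The
factor $\beta$ in the condition of~\cite{zj2} pays for a change of norm at each
update. We avoid it by measuring the error in a norm that does not depend on
$\rho$:
\[
D_k^2=\|z^{(k)}-z^\star\|^2+\|y^{(k)}-y^\star\|^2/(mM).
\]
The proof below adapts to ADMM the time-weighted energy estimates used for
parabolic variational inequalities~\cite{brezis}. The monotonicity of the step
lengths that appears in it is known~\cite{heyuan}.

\begin{proposition}\label{prop:smooth}
Consider~\eqref{eq:qp} with $mI\preceq H\preceq MI$ and a fixed diagonal $\rho$
with entries in $[\rlo,\rhi]$. Suppose that $y^{(0)}$ is in the normal cone of
the box at $z^{(0)}$. Then, for all $k\ge1$,
\[
D_k\le65\sqrt\kappa\,\chi\,D_0/k .
\]
\end{proposition}

\begin{proof}
Divide $H,g,y,\rho$ by $\sqrt{mM}$, and translate the primal-dual solution to
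the origin. With $\tau=\sqrt\kappa$ and $\bar\sigma=\chi/\tau$, the spectrum of
$H$ lies in $[1/\tau,\tau]$ and that of $\rho$ in $[1/\bar\sigma,\bar\sigma]$.
We again exchange primal and dual roles, this time according to the size of the
penalty:
\[
(s,v,p,d,\sigma)_j=\begin{cases}
(w,Hw,z,y,\rho)_j&\rho_j\ge1,\\
(-Hw,-w,y,z,1/\rho)_j&\rho_j<1.\end{cases}
\]
Then $1\le\sigma_j\le\bar\sigma$ and $D^2=\|p\|^2+\|d\|^2$.
Iteration~\eqref{eq:admm} gives
\begin{align}
v^{(k)}+\sigma s^{(k)}&=\sigma p^{(k-1)}-d^{(k-1)},\label{eq:u1}\\
\sigma p^{(k)}+d^{(k)}&=\sigma s^{(k)}+d^{(k-1)}
=\sigma p^{(k-1)}-v^{(k)}.\label{eq:u2}
\end{align}
Moreover, $d^{(k)}\in\partial\psi(p^{(k)})$ for a separable convex function
$\psi\ge0$ with $\psi(0)=0$. Its $j$th term is the translated indicator of
$[a_j,b_j]$ minus the linear function with slope $y_j^\star$ if $\rho_j\ge1$,
and the conjugate of that function otherwise. In particular,
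$\psi(p)\le\ip pd$ and $\delta p_j\delta d_j\ge0$. Since $\ip sv=w^\top Hw$, we
also have
\begin{equation}\label{eq:coerc}
\|s\|^2+\|v\|^2=\|w\|^2+\|Hw\|^2\le2\tau\ip sv ,
\end{equation}
and the same inequality holds for $(\delta s,\delta v)$.

Define $\zeta=\sigma^{1/2}p+\sigma^{-1/2}d$, $V=\|\zeta^{(0)}\|$ and
\begin{align*}
J_k&=\|\delta\zeta^{(k)}\|^2,& E_k&=\|s^{(k)}\|^2+\|v^{(k)}\|^2,\\
P_k&=\|\sigma^{1/2}\delta p^{(k)}\|^2,&
E_k'&=\|\delta s^{(k+1)}\|^2+\|\delta v^{(k+1)}\|^2 .
\end{align*}
Expanding squares with \eqref{eq:u1} and~\eqref{eq:u2} gives
\begin{multline*}
\|\zeta^{(k-1)}\|^2-\|\zeta^{(k)}\|^2\\
=J_k+2\ip{s^{(k)}}{v^{(k)}}+2\ip{p^{(k-1)}}{d^{(k-1)}}.
\end{multline*}
The differences of the iterates satisfy the same linear equations, and hence
the same identity. With~\eqref{eq:coerc} we obtain
\begin{gather}
\textstyle\sum_{k\ge1}\big(J_k+E_k/\tau+2\psi(p^{(k-1)})\big)\le V^2,\label{eq:e1}\\
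J_k-J_{k+1}\ge E_k'/\tau+2\ip{\delta p^{(k)}}{\delta d^{(k)}}.\label{eq:e2}
\end{gather}

We need three more estimates. In each coordinate,
$(\delta p)^2\le(\delta p-\delta d/\sigma)^2+4\,\delta p\,\delta d$. The
differenced form of~\eqref{eq:u1} and then~\eqref{eq:e2} yield
\begin{equation}\label{eq:e3}
\|\delta p^{(k)}\|^2\le2E_k'+4\ip{\delta p^{(k)}}{\delta d^{(k)}}
\le2\tau(J_k-J_{k+1}).
\end{equation}
By~\eqref{eq:u2}, $\sigma\delta p^{(k)}+d^{(k)}=-v^{(k)}$. Taking the inner
product with $\delta p^{(k)}$ and using convexity,
\begin{equation}\label{eq:e4}
P_k+\psi(p^{(k)})-\psi(p^{(k-1)})\le\sqrt{E_k}\,\|\delta p^{(k)}\| .
\end{equation}
Also by~\eqref{eq:u2},
$\delta\zeta^{(k+1)}=\sigma^{1/2}\delta p^{(k)}-\sigma^{-1/2}\delta v^{(k+1)}$,
so
\begin{equation}\label{eq:e5}
J_{k+1}\le2P_k+2E_k'.
\end{equation}

Fix $n\ge1$. Let all sums run over $k=1,\dots,n$, and put $Y=\sum kJ_k$.
Summation by parts gives $\sum k(J_k-J_{k+1})\le V^2$ and
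$\sum k^2(J_k-J_{k+1})\le2Y$. In particular, $\sum kE_k'\le\tau V^2$. Multiply
\eqref{eq:e4} by $k$ and sum. By \eqref{eq:e1}, \eqref{eq:e3} and the
Cauchy--Schwarz inequality,
\[
\textstyle\sum kP_k\le\frac12V^2+2\tau V\sqrt Y .
\]
Now~\eqref{eq:e5} gives
\[
\textstyle Y\le J_1+4\sum k(P_k+E_k')\le7\tau^2V^2+8\tau V\sqrt Y ,
\]
so $\sqrt Y\le9\tau V$. As $J_k$ is nonincreasing, $n^2J_n/2\le Y$. Therefore
$\sqrt{J_n}\le13\tau V/n$.

It remains to bound $D_n$. At iteration $n$, equation~\eqref{eq:u2} gives
$p=s-\delta d/\sigma$ and $d=-v-\sigma\delta p$. Put
$\varrho^2=\|\delta d/\sigma\|^2+\|\sigma\delta p\|^2$, which is at most
$\bar\sigma J_n$. From $\ip pd\ge0$ and~\eqref{eq:coerc},
\[
E_n/(2\tau)\le\ip sv\le\varrho\sqrt{E_n}+\varrho^2/2 .
\]
Hence $\sqrt{E_n}\le(1+\sqrt2)\tau\varrho$, and
$D_n\le\sqrt{E_n}+\varrho\le3.5\tau\varrho$. Since $V^2\le2\bar\sigma D_0^2$,
we conclude that $D_n\le65\tau^2\bar\sigma D_0/n$.
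\end{proof}

\begin{theorem}\label{thm:upper}
Consider~\eqref{eq:qp} with $mI\preceq H\preceq MI$. Let the diagonal penalty
be chosen in any way with entries in $[\rlo,\rhi]$, and be constant on blocks
of $K\ge130\sqrt\kappa\,\chi$ iterations. Then ADMM converges to the solution
from every starting point, and each block after the first at least halves
$D_k$.
\end{theorem}

\begin{proof}
After one iteration, $y^{(k)}$ is in the normal cone of the box at $z^{(k)}$.
Apply Proposition~\ref{prop:smooth} to each block after the first. It also
bounds the iterates inside a block by a constant times the error at its start.
\end{proof}

For $\alpha=1$, the two theorems meet up to a constant factor.

\begin{corollary}\label{cor:sharp}
Let $\rho_c=(\rlo\,\rhi)^{1/2}$, and let $\mathcal C$ be the class of
problems~\eqref{eq:qp} whose Hessian has spectrum in
$[\rho_c/1700,\,1700\rho_c]$.
\begin{enumerate}
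\item If $K\ge4\cdot10^8\sqrt\Gamma$, every rule with diagonal penalties in
$[\rlo,\rhi]$ converges on all of $\mathcal C$.
\item If $2\le K\le\sqrt\Gamma/200$, the rule~\eqref{eq:rule} with $\alpha=1$
exhibits all the behaviors of Corollary~\ref{cor:hard} on problems in
$\mathcal C$.
\end{enumerate}
\end{corollary}

\begin{proof}
On $\mathcal C$ we may take $\sqrt\kappa=1700$ and $\chi=1700\sqrt\Gamma$, so
item 1 follows from Theorem~\ref{thm:upper}. For $\alpha=1$ we have
$K_0=\sqrt\Gamma/200$. Then $h_j=50\rho_c$ on $\II$, seeds included, and
$h_j=\rho_c/50$ on $\bA$. By Proposition~\ref{prop:mpc}, the problems of
Theorem~\ref{thm:lower} lie in $\mathcal C$.
\end{proof}

In item 2, the penalties only jump between $\rlo$ and $\rhi$, according to
whether $z_j$ is at its bound. The multiplicative rule $\Psi_2$
of~\cite{zj2} with a growth factor of at least $\Gamma$ therefore produces the
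same trajectories, and does so for every $S>0$.

The constants are far from optimal. Theorem~\ref{thm:upper} improves the order
in $\Gamma$ for fixed $\kappa$. The condition of~\cite{zj2} remains the milder
one when $\beta$ is small compared with $260\sqrt\kappa$.

\section{Conclusion}\label{sec:concl}

We have shown that, in exact arithmetic and with large references, the
implemented rule of~\cite{zj1} admits no subexponential bound on its
identification time after a warm start. This holds even for a fixed plant with
a bounded condition number, and termination is PSPACE-hard to decide. For
well-conditioned box-constrained problems with a centered clipping interval, an
update period of order $\sqrt\Gamma$ removes the difficulty. Without
under-relaxation, no period of smaller order does.

For the default value $\alpha=\frac12$, our examples reach periods of order
$\Gamma^{1/4}$, with condition numbers that depend on $\Gamma$. We do not know
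the critical period in that case. Our lower bound also does not cover the rule
without clipping.

\begin{thebibliography}{99}
\bibitem{boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato and J.~Eckstein,
``Distributed optimization and statistical learning via the alternating
direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3,
2011.
\bibitem{superadmm} P.~C.~N. Verheijen, D.~Goswami and M.~Lazar, ``SuperADMM:
Solving quadratic programs faster with dynamic weighting ADMM,''
arXiv:2506.11608, 2025.
\bibitem{zj1} A.~Zaupa and M.~Johansson, ``An adaptive multi-parameter ADMM
algorithm for embedded MPC,'' arXiv:2609.12992, 2026.
\bibitem{zj2} A.~Zaupa and M.~Johansson, ``Accelerating convergence of ADMM for
quadratic programming through per-constraint penalty adaptation,''
arXiv:2612.18827, 2026.
\bibitem{hik} M.~Hinterm\"uller, K.~Ito and K.~Kunisch, ``The primal-dual
active set strategy as a semismooth Newton method,'' \emph{SIAM J. Optim.},
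vol.~13, 2003.
\bibitem{bgg} I.~Ben Gharbia and J.~C. Gilbert, ``Nonconvergence of the plain
Newton-min algorithm for linear complementarity problems with a P-matrix,''
\emph{Math. Program.}, vol.~134, 2012.
\bibitem{chr} F.~E. Curtis, Z.~Han and D.~P. Robinson, ``A globally convergent
primal-dual active-set framework for large-scale convex quadratic
optimization,'' \emph{Comput. Optim. Appl.}, vol.~60, 2015.
\bibitem{ph} I.~P.~A. Papadopoulos and M.~Hinterm\"uller, ``Mesh-dependent
iteration count growth in primal-dual active set strategies,''
arXiv:2607.26622, 2026.
\bibitem{apr} I.~Adler, C.~Papadimitriou and A.~Rubinstein, ``On simplex
pivoting rules and complexity theory,'' in \emph{Proc. IPCO}, 2014.
\bibitem{fs} J.~Fearnley and R.~Savani, ``The complexity of the simplex
method,'' in \emph{Proc. STOC}, 2015.
\bibitem{rs} V.~Ranjan and B.~Stellato, ``Verification of first-order methods
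for parametric quadratic optimization,'' arXiv:2403.03331, 2024.
\bibitem{lofberg} J.~L\"ofberg, ``The global asymptotic stability problem for
linear MPC is undecidable,'' arXiv:2609.09930, 2026.
\bibitem{sm} L.~J. Stockmeyer and A.~R. Meyer, ``Word problems requiring
exponential time,'' in \emph{Proc. STOC}, 1973.
\bibitem{brezis} H.~Br\'ezis, ``Probl\`emes unilat\'eraux,'' \emph{J. Math.
Pures Appl.}, vol.~51, 1972.
\bibitem{heyuan} B.~He and X.~Yuan, ``On non-ergodic convergence rate of
Douglas--Rachford alternating direction method of multipliers,'' \emph{Numer.
Math.}, vol.~130, 2015.
\end{thebibliography}

\end{document}
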